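# Social Sampling of Rare Populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In social sampling, a pollster estimates how many people have an attribute by asking respondents about their friends. The known guarantee on the savings over direct polling is spectral, and it gives almost nothing on networks with well-separated communities. We show that when the attribute is rare and reports are accurate, the optimal savings are governed by a weighted small-set vertex expansion of the network.

Our estimator follows a short chain of referrals from each respondent who reports a friend with the attribute. It is unbiased and needs no mixing assumption. Its second moment nearly matches that of the best nonnegative weighting of neighbors, even a weighting chosen with knowledge of the hidden set. We also prove lower bounds, for each individual network, against all adaptive polls. If the prevalence is $O(1/\Delta^2)$, where $\Delta$ is the maximum degree, the bounds match up to a constant factor at any fixed relative error below $1/2$. Counting such a population therefore costs about as much as finding one of its members. On large bounded-degree networks the leading constants also match, as the prevalence and the error tend to zero.

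Both referrals and rarity are needed. On some $d$-regular networks, every nonadaptive poll loses a factor of order $d$. Without a rarity condition, counting can be arbitrarily harder than finding.

**Keywords:** Polling, Social networks, Hidden populations, Vertex expansion

## 1. INTRODUCTION

Small populations are expensive to measure. If a fraction $\alpha$ of people have an attribute, a direct poll needs about $1/(\epsilon^2\alpha)$ samples to reach relative error $\epsilon$. Two remedies use the social network. One is to ask respondents about their friends, as in the network scale-up method. The other is to follow referrals, as in respondent-driven sampling.

Dasgupta, Kumar, and Sivakumar [3] analyzed the first remedy on arbitrary networks under the name *social sampling*. On a regular network, their Ideal estimator saves a factor of at least $1/\lambda^2$, where $\lambda$ is the second singular value of the normalized adjacency matrix. Their motivating question was which feature of the network governs the savings. They observed that $\lambda$ is not small on their real networks, where the method nevertheless works. They also remarked that social sampling could in principle be composed with referrals. We answer their question for rare attributes, and the optimal poll turns out to be such a composition.

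**The framework.** The network $G=(V,E)$ has $n$ nodes. An unknown set $U\subseteq V$ of *hidden* nodes has size at most $k=\alpha n$. An *interview* with a node $u$ reveals, without error, which of its neighbors are hidden. A poll may know $G$, choose respondents adaptively, and process the answers in any way. Let $Q(G,k,\epsilon)$ be the least expected number of interviews needed to estimate $|U|$ with root mean squared error $\epsilon k$, in the worst case over $U$. The *savings* of a poll are $1/(\epsilon^2\alpha)$ divided by its number of interviews.

**Network-induced variance.** Suppose each person belongs to two clubs of about $d/2$ members and knows everyone in both. A respondent reports one hidden friend $x$. If hidden people are scattered, then $d$ similar respondents could have reported $x$, and the report deserves weight $1/d$.

But $x$'s other club may be entirely hidden. Half of the reports about $x$ are then concentrated in that club, which a small sample will miss, and the report deserves weight $2/d$. No fixed weight serves both cases. Interviewing a member of the other club tells them apart. In a general network the right weights solve a flow problem on the unknown set $U$, and the difficulty is to get their benefit from very few extra interviews.

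**Main results.** Write $N(A)$ for the set of nodes with a neighbor in $A$, and define

$$\kappa_k=\max_{p}\ \min_{1\le |A|\le k}\ \frac{p(N(A))}{|A|/n},\tag{1}$$

where $p$ ranges over probability distributions on $V$. For uniform $p$ the ratio is the vertex expansion $|N(A)|/|A|$. Let $D_k$ be the average of the $k$ largest degrees, and put $m=\alpha\kappa_kD_k$. The parameter $m$ measures rarity. It is at most $\alpha\Delta^2$, where $\Delta$ is the maximum degree.

For every network, every $k$, and every $\epsilon<1/2$, we prove (Theorems 6 and 8)

$$\frac{1-4\epsilon^2}{16\,\alpha\kappa_k}\ \le\ Q(G,k,\epsilon)\ \le\ \frac{(1+\epsilon^2)\,(1+\sqrt{3m})^2}{\epsilon^2\alpha\kappa_k}.$$

For fixed $\epsilon$ and $m=O(1)$, this gives $Q=\Theta(1/(\alpha\kappa_k))$. That is also the cost of finding a single member of a hidden set of size $k$.

A finer lower bound (Theorem 10) gives the exact constant. On any sequence of bounded-degree networks, let $n\to\infty$ and then $\alpha,\epsilon\to0$. The optimal savings converge to the limiting value of $\kappa_k$ (Corollary 11).

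The upper bound comes from a simple estimator, which we call Trace. With uniformly chosen seeds it needs no advance knowledge of the network. Its variance is then controlled by the vertex expansion of the subsets of the actual hidden set (Corollary 5).

Finally, we prove two separations. On certain $d$-regular networks, for small $\alpha$ and $\epsilon$, Trace saves a factor $\Omega(d)$ while every nonadaptive poll saves only $O(1)$ (Theorem 13). On other networks, where $m$ is large, one interview finds a hidden node with probability $1/2$ but counting takes arbitrarily many (Theorem 15).

## 2. RELATED WORK

The closest work is [3], which gives upper bounds for nonadaptive estimators. Nettasinghe and Krishnamurthy [16] analyze related polls based on the friendship paradox. For the network scale-up method, Díaz-Aranda et al. [4] bound the error of two standard estimators. Feehan and Salganik [6] correct the method's biases using a second sample, a relative probability sample of the hidden population. We are not aware of an earlier result that identifies the optimal cost, over all adaptive polls, on each individual network.

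Dividing a person's weight among those who can report on that person goes back to Birnbaum and Sirken [1]; see also Lavallée [14]. Patone and Zhang [17] study a broad class of such estimators. They propose giving less weight to respondents with many hidden neighbors, which requires the counts of all the other potential reporters. Thompson's adaptive cluster sampling [20] averages over a whole cluster, at the cost of visiting all of it. Theorem 3 below competes with all fixed nonnegative weightings at once, at a cost that does not depend on cluster sizes.

Respondent-driven sampling [11, 21] follows referrals and weights people by inverse degree. Its Markov chain analyses depend on bottlenecks and on the spectral gap [9, 18]. Our chains start in stationarity and do not need to mix. The device of exponential holding times, which makes the uniform distribution stationary, appears in [15]. Bounding the variance of a reversible chain by a variational formula follows Kipnis and Varadhan [13].

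There is a close analogy with sublinear edge counting, where each object is known to exactly two respondents. Feige [7] showed that degree queries face a barrier at a factor of two, and Goldreich and Ron [10] overcame it with neighbor queries. Theorem 13 builds on the same phenomenon. Eden, Ron, and Seshadhri [5] orient edges by degree and bound the variance through the degeneracy, which plays the role of our inverse expansion. Hyperedge counting is studied in [2]. In those problems the input graph is unknown. Our lower bounds hold for each given network, even when the pollster knows it completely.

## 3. ALGORITHMS

### 3.1 Notation

Let $N(u)$ be the set of neighbors of $u$, and assume $d_u=|N(u)|\ge1$. Loops are allowed; a loop at $u$ lets $u$ report its own status. Write $\mathrm{vol}(U)=\sum_{x\in U}d_x$. An interview with $u$ returns $N(u)\cap U$.

A poll with output $\hat s$ is *$(k,\epsilon)$-accurate* if $\mathrm E(\hat s-|U|)^2\le\epsilon^2k^2$ whenever $|U|\le k$. Its *cost* is the largest expected number of interviews over such $U$. Thus $Q(G,k,\epsilon)$ is the infimum of the costs of accurate polls. We write $Q_1(G,k,\epsilon)$ for the same infimum over *nonadaptive* polls, which choose all respondents before seeing any answer.

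**FACT 1.** *We have $1\le\kappa_n\le\dots\le\kappa_1\le\Delta$ and $\alpha\kappa_k\le1$.*

PROOF. Monotonicity is immediate, and a set of size $k$ in (1) gives $\alpha\kappa_k\le1$. The distribution $p_u=\frac1n\sum_{x\in N(u)}1/d_x$ satisfies $p(N(A))\ge|A|/n$ for all $A$, so $\kappa_n\ge1$. Every $p$ satisfies $\sum_xp(N(x))=\sum_up_ud_u\le\Delta$, so $\kappa_1\le\Delta$. □

### 3.2 Estimating size

We estimate $\bar f=\frac1n\sum_xf(x)$ for any real function $f$ that vanishes outside $U$, assuming $f(x)$ is available when $x$ is visited. Size estimation is the case $f=\mathbb 1_U$.

The estimator uses a seed distribution $p$ and nonnegative referral weights $c_u$, with $c_u>0$ exactly when $p_u>0$. Put $C_x=\sum_{u\in N(x)}c_u$. We require $C_x>0$ for every $x\in U$. In this section, sums over $u$ range over nodes with $p_u>0$.

---

**Algorithm 1** Trace estimator$(p,c)$.

**Require:** Distribution $p$, weights $c$, horizon $T>0$, number of seeds $r$.

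Perform the following trial $r$ times independently.

1. Draw $u$ from $p$. Set the clock and the tally to $0$.
2. Interview $u$, and let $a=|N(u)\cap U|$. If $a=0$, end the trial.
3. Advance the clock by an exponential variable of rate $a\,c_u/p_u$. If the clock exceeds $T$, end the trial.
4. Choose $x$ uniformly from $N(u)\cap U$, and add $f(x)/C_x$ to the tally.
5. Choose a new $u\in N(x)$ with probability $c_u/C_x$, and go to step 2.

The value of a trial is $Z=\text{tally}/(nT)$. Return the average $\hat f$ of the $r$ values.

---

The clock is only a number kept by the pollster. When $p=c$ is uniform, $Z$ is $1/T$ times the sum of $f(x)/d_x$ over the visits to hidden nodes.

To analyze a trial, let $\langle g,h\rangle=\sum_up_ug(u)h(u)$ and $b_x=f(x)/n$. For a function $g$ on respondents, let $g_x=\sum_{u\in N(x)}c_ug(u)/C_x$. Define

$$(Lg)(u)=\frac{c_u}{p_u}\sum_{x\in N(u)\cap U}\bigl(g(u)-g_x\bigr),\qquad \ell(u)=\frac{c_u}{p_u}\sum_{x\in N(u)\cap U}\frac{b_x}{C_x}.$$

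Since $\sum_{u\in N(x)}c_u(g(u)-g_x)=0$, we have

$$\langle h,Lg\rangle=\sum_{x\in U}\sum_{u\in N(x)}c_u\,(h(u)-h_x)(g(u)-g_x).\tag{2}$$

So $L$ is self-adjoint and positive semidefinite, and $L\mathbb 1=0$. We first compute the moments of $Z$ exactly.

**LEMMA 2.** *A trial makes $1+T\sum_{x\in U}C_x$ interviews in expectation. Moreover, $\mathrm E[Z]=\bar f$ and*

$$\mathrm E[Z^2]=\frac BT+\langle\ell,\varphi(TL)\ell\rangle,$$

*where $B=\sum_{x\in U}b_x^2/C_x$ and $\varphi(z)=2\int_0^1(1-v)e^{-vz}\,dv$.*

PROOF. As a function of the clock, the current respondent is a continuous-time Markov chain with generator $-L$. By (2) the distribution $p$ is stationary, and the chain starts from it.

Call each execution of step 4 an *event*. While the chain is at $u$, events through a given $x\in N(u)\cap U$ occur at rate $c_u/p_u$. Their stationary rate is therefore $\sum_{u\in N(x)}p_u\cdot c_u/p_u=C_x$. Each such event causes one more interview and adds $b_x/C_x$ to $TZ$. This proves the first two claims.

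Expand $(TZ)^2$ as a sum over ordered pairs of events. The diagonal terms have expectation $T\sum_xC_x(b_x/C_x)^2=TB$.

An event through $x$ at time $s$ moves the chain to $u\in N(x)$ with probability $c_u/C_x$. At $u$, the expected rate of increase of $TZ$ is $\ell(u)$. By the Markov property, the expected contribution of all later events is $\int_0^{T-s}(e^{-tL}\ell)(u)\,dt$. Hence the off-diagonal terms have expectation

$$2\int_0^T\!\!\int_0^{T-s}\sum_{x\in U}b_x\sum_{u\in N(x)}\frac{c_u}{C_x}(e^{-tL}\ell)(u)\,dt\,ds=2\int_0^T(T-t)\langle\ell,e^{-tL}\ell\rangle\,dt.$$

Dividing by $T^2$ completes the proof. □

A *sharing* of $f$ is a family of numbers $w(x,u)$, for $x\in U$ and $u\in N(x)$, with $\sum_uw(x,u)=b_x$. Its *load* at $u$ is $W(u)=\sum_xw(x,u)$. A sharing defines an unbiased estimator: draw $u$ from $p$ and return $W(u)/p_u$. Its second moment is $\sum_uW(u)^2/p_u$.

The Ideal estimator of [3] is the sharing $w(x,u)=b_x/d_x$. The best sharing depends on $U$, so the pollster cannot compute it. The next theorem shows that Trace competes with it anyway.

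**THEOREM 3.** *For every sharing $w$ of $f$,*

$$\mathrm E[Z^2]\le\sum_u\frac{W(u)^2}{p_u}+\frac3T\sum_{x,u}\frac{w(x,u)^2}{c_u}.$$

*In particular, if $c=p$ and $w\ge0$, then $\mathrm E[Z^2]\le(1+3/T)\sum_uW(u)^2/p_u$.*

PROOF. We first show that $\varphi(z)\le1/(1+z/3)$ for $z\ge0$. We have $\varphi(0)=1$, and $\varphi(z)=2(z-1+e^{-z})/z^2$ for $z>0$. The inequality is thus equivalent to

$$(z^2-4z+6)e^z-2z-6\ge0.$$

The left side and its derivative vanish at $0$, and its second derivative is $z^2e^z\ge0$.

By the spectral theorem and the variational formula for the inverse of a positive definite operator,

$$\langle\ell,\varphi(TL)\ell\rangle\le\langle\ell,(I+\tfrac T3L)^{-1}\ell\rangle=\max_g\Bigl\{2\langle\ell,g\rangle-\langle g,g\rangle-\tfrac T3\langle g,Lg\rangle\Bigr\}.\tag{3}$$

Let $w_0(x,u)=b_xc_u/C_x$, so that $\sum_uw_0(x,u)(g(u)-g_x)=0$. Then

$$\langle\ell,g\rangle=\sum_xb_xg_x=\sum_uW(u)g(u)-\sum_{x,u}(w-w_0)(x,u)\,\bigl(g(u)-g_x\bigr).$$

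Substitute this identity and (2) into (3). Apply the inequality $2yz-az^2\le y^2/a$ to each variable $z=g(u)$, and separately to each variable $z=g(u)-g_x$. This bounds (3) by

$$\sum_u\frac{W(u)^2}{p_u}+\frac3T\sum_{x,u}\frac{(w-w_0)(x,u)^2}{c_u}.$$

Because $\sum_uw(x,u)=b_x$, the last sum equals $\sum_{x,u}w(x,u)^2/c_u-B$. The resulting term $-3B/T$ absorbs the term $B/T$ in Lemma 2, which proves the first claim. For the second, $w\ge0$ implies $\sum_xw(x,u)^2\le W(u)^2$. □

Vertex expansion guarantees that a good sharing exists.

**THEOREM 4.** *Let $\kappa>0$. Suppose that $p(N(A))\ge\kappa|A|/n$ for all $A\subseteq U$, and that $\min(p_u,\kappa/n)\le c_u\le p_u$ for all $u$. Then $\hat f$ is unbiased and*

$$\mathrm{var}(\hat f)\le\Bigl(1+\frac3T\Bigr)\frac{\sum_xf(x)^2}{\kappa\,n\,r}.$$

PROOF. The hypotheses give $C_x>0$ for $x\in U$. Give each $x\in U$ a supply of $1$ and each respondent $u$ a capacity of $np_u/\kappa$. The assumption on $p$ is Hall's condition for this transportation problem. By the max-flow min-cut theorem, there are $\sigma(x,u)\ge0$, supported on edges, with

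$$\sum_u\sigma(x,u)=1,\qquad\sum_x\sigma(x,u)\le np_u/\kappa.$$

Take $w(x,u)=b_x\sigma(x,u)$. By Cauchy–Schwarz, $W(u)^2\le(np_u/\kappa)\sum_x\sigma(x,u)b_x^2$. Therefore $\sum_uW(u)^2/p_u\le(n/\kappa)\sum_xb_x^2$.

Also $\sigma(x,u)\le\min(1,np_u/\kappa)\le nc_u/\kappa$. Therefore $\sum_{x,u}w(x,u)^2/c_u\le(n/\kappa)\sum_xb_x^2$. Now apply Theorem 3 and average over the $r$ trials. □

### 3.3 The number of interviews

First take $p=c$ uniform. Lemma 2 and Theorem 4 give the following.

**COROLLARY 5.** *Let $f=\mathbb 1_U$ with $U\neq\emptyset$, and let $\kappa(U)=\min_{\emptyset\ne A\subseteq U}|N(A)|/|A|$. With $p=c$ uniform,* Trace *is unbiased, makes $r(1+T\,\mathrm{vol}(U)/n)$ interviews in expectation, and satisfies*

$$\mathrm{var}(\hat f)\le\Bigl(1+\frac3T\Bigr)\frac{\bar f}{\kappa(U)\,r}.$$

The quantity $\mathrm{vol}(U)/n$ is the average number of hidden friends per person. This version does not need to know $G$ or $\kappa(U)$. Each respondent supplies a count and a random hidden friend, and that friend supplies a degree and a random neighbor. Counting the contact with the hidden friend as an interview would double the cost of the referrals.

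When the network is known, we can also optimize the seeds. Capping the referral weights keeps the referrals cheap.

**THEOREM 6.** *For every network, every $1\le k\le n$, and every $\epsilon>0$, with $m=\alpha\kappa_kD_k$,*

$$Q(G,k,\epsilon)\le\frac{(1+\epsilon^2)(1+\sqrt{3m})^2}{\epsilon^2\alpha\kappa_k}.$$

*If all hidden nodes are promised to have degree at most $D$, then $D_k$ may be replaced by $D$.*

PROOF. Let $p$ attain the maximum in (1). Take $c_u=\min(p_u,\kappa_k/n)$ and $T=\sqrt{3/m}$. Use $r=\lceil r_0\rceil$ seeds, where $r_0=(1+3/T)/(\epsilon^2\alpha\kappa_k)$.

For $|U|\le k$, Theorem 4 shows that $n\hat f$ has mean squared error at most $(1+3/T)nk/(\kappa_kr)\le\epsilon^2k^2$. Since $C_x\le\kappa_kd_x/n$ and $\mathrm{vol}(U)\le kD_k$, the cost is at most $r(1+Tm)$.

Both $1+3/T$ and $1+Tm$ equal $1+\sqrt{3m}$. Fact 1 gives $r_0\ge1/\epsilon^2$, so $r\le(1+\epsilon^2)r_0$. The same proof applies under the degree promise. □

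On a regular network, Tanner's inequality [19] gives $\kappa_k\ge1/(\lambda^2+\alpha)$. For rare attributes, Theorem 6 thus recovers the spectral guarantee up to lower-order terms. There is no converse inequality. Two disjoint copies of a good expander have $\lambda=1$, yet their small sets expand well.

## 4. LOWER BOUNDS

Throughout this section $G$ is an arbitrary network, known to the pollster.

### 4.1 A random hidden set

Fix an integer $1\le s\le n$ and put $\tau=n/\kappa_s$. Rescaling $p$ in (1) shows that

$$\tau=\min\Bigl\{\sum_uz_u:\ z\ge0,\ \ z(N(A))\ge|A|\ \text{ whenever }1\le|A|\le s\Bigr\}.$$

By linear programming duality there are weights $y_A\ge0$, indexed by the same sets, such that

$$\sum_Ay_A|A|=\tau,\qquad\sum_{A:\,u\in N(A)}y_A\le1\quad\text{for every }u.\tag{4}$$

For $\theta>0$, let $X_A$ be independent Poisson variables with means $\theta y_A$. Let $U_\theta$ be the union of the sets $A$ with $X_A\ge1$, and put $\psi(\theta)=\mathrm E|U_\theta|$.

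**LEMMA 7.** *For every $u$, $\Pr[u\in N(U_\theta)]\le\theta$. Moreover,*

$$\tau(1-e^{-\theta})\le\psi(\theta)\le\tau\theta,\qquad\psi'(\theta)\ge\tau e^{-\theta},\qquad\mathrm{var}(|U_\theta|)\le\tau\theta s.$$

PROOF. The first claim follows from (4) by a union bound.

Put $y(x)=\sum_{A\ni x}y_A$, so that $\sum_xy(x)=\tau$. Applying (4) to any neighbor of $x$ gives $y(x)\le1$. Since $\psi(\theta)=\sum_x(1-e^{-\theta y(x)})$, we get $\tau e^{-\theta}\le\psi'(\theta)\le\tau$. Integrating gives the bounds on $\psi$.

Put $y(x,x')=\sum_{A\ni x,x'}y_A$. The covariance of the events $x\in U_\theta$ and $x'\in U_\theta$ is

$$e^{-\theta(y(x)+y(x')-y(x,x'))}\bigl(1-e^{-\theta y(x,x')}\bigr)\le\theta\,y(x,x').$$

Summing over all $x,x'$ gives $\theta\sum_Ay_A|A|^2\le\tau\theta s$. □

### 4.2 Finding vs. counting

**THEOREM 8.** *For every $k$ there is a random set $U$ of size exactly $k$ such that $\Pr[u\in N(U)]\le16\alpha\kappa_k$ for every node $u$. Consequently, for $\epsilon<1/2$,*

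$$Q(G,k,\epsilon)\ge\frac{1-4\epsilon^2}{16\,\alpha\kappa_k}.$$

PROOF. Take $s=k$ and $\theta=8k/\tau=8\alpha\kappa_k$. If $\theta\ge1$, the first claim is trivial. Otherwise Lemma 7 gives $\psi(\theta)\ge(1-1/e)8k>5k$ and $\mathrm{var}(|U_\theta|)\le8k^2$. By Chebyshev's inequality, $|U_\theta|\ge k$ with probability at least $1/2$. Condition on this event and let $U$ be any $k$ elements of $U_\theta$. Then $\Pr[u\in N(U)]\le2\theta$.

Now take an accurate poll of cost $r$. Run it with the same random bits on the empty set and on $U$, obtaining outputs $\hat s_0$ and $\hat s_1$. The respondents of the first run are independent of $U$, and the runs coincide unless one of them lies in $N(U)$. So the runs coincide with some probability $q\ge1-16\alpha\kappa_kr$.

When they coincide, $k\le|\hat s_0|+|\hat s_1-k|$. The triangle inequality in $L^2$ gives $k\sqrt q\le2\epsilon k$, so $q\le4\epsilon^2$. □

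The same coupling shows that finding a member of every $k$-set with probability $1/2$ requires at least $1/(32\alpha\kappa_k)$ interviews. Conversely, $\lceil1/(\alpha\kappa_k)\rceil$ independent draws from an optimal $p$ find one with probability at least $1-1/e$. Together with Theorem 6, this proves the following.

**COROLLARY 9.** *Fix $\epsilon<1/2$ and $m_0>0$. For all $G$ and $k$ with $m\le m_0$, both $Q(G,k,\epsilon)$ and the number of interviews needed to find a member of an arbitrary $k$-set with probability $1/2$ are $\Theta(1/(\alpha\kappa_k))$. The constants depend only on $\epsilon$ and $m_0$.*

### 4.3 The leading constant

We use the van Trees inequality [8]. Suppose the data have a likelihood that is smooth in $\theta$, with a mean-zero score and Fisher information $I(\theta)$. Let $\theta$ have a smooth density $\nu$ on a compact interval, vanishing at the endpoints. Then for every smooth $\psi$ and every estimator $\hat s$,

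$$\mathrm E\bigl(\hat s-\psi(\theta)\bigr)^2\ge\frac{(\mathrm E\,\psi'(\theta))^2}{\mathrm E\,I(\theta)+\int\nu'^2/\nu}.\tag{5}$$

On an interval of length $h$, the squared-cosine density has $\int\nu'^2/\nu=4\pi^2/h^2<40/h^2$.

**THEOREM 10.** *Let $0<\delta\le1/100$ and $\epsilon^2\le\delta^3$. Suppose that $s=\lfloor\delta^4\epsilon^2k\rfloor\ge1$ and $\alpha\kappa_s\le\delta$. Then*

$$Q(G,k,\epsilon)\ge\frac{1-50\delta}{\epsilon^2\alpha\kappa_s}.$$

PROOF. Put $\theta_0=k/\tau=\alpha\kappa_s\le\delta$. Draw $\theta$ from the squared-cosine density on $[(1-2\delta)\theta_0,(1-\delta)\theta_0]$, and let $U=U_\theta$. For each such $\theta$, Lemma 7 gives

$$\psi(\theta)\le(1-\delta)k,\qquad\mathrm{var}(|U|)\le ks\le\delta^4\epsilon^2k^2.$$

By Chebyshev's inequality, $\Pr_\theta[|U|>k]\le\delta^2\epsilon^2$.

*Truncation.* Take an accurate poll of cost $r$; Theorem 8 shows that $r>0$. Stop it with output $0$ if it is about to exceed $r/(\delta\epsilon^2)$ interviews. Otherwise clip its output to $[0,k]$. Call the new output $\hat s$.

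For each $\theta$, the expected number of interviews is at most $r+\delta^2\epsilon^2\cdot r/(\delta\epsilon^2)=(1+\delta)r$. When $|U|\le k$, Markov's inequality shows that the poll is stopped with probability at most $\delta\epsilon^2$. Hence

$$\mathrm E_\theta\bigl(\hat s-\min(|U|,k)\bigr)^2\le(1+\delta+\delta^2)\epsilon^2k^2.$$

Since $\psi(\theta)\le k$, we also have $\mathrm E_\theta(\min(|U|,k)-\psi(\theta))^2\le\mathrm{var}(|U|)$. By the triangle inequality,

$$\mathrm E\bigl(\hat s-\psi(\theta)\bigr)^2\le(1+2\delta)^2\epsilon^2k^2.\tag{6}$$

*Information.* Whenever $u$ is interviewed, reveal $X_A$ for every $A$ with $u\in N(A)$. These values determine the answer $N(u)\cap U$. Let the data consist of the poll's random bits and all revealed values.

Let $S$ be the sum of the revealed $X_A$, and $\Lambda$ the sum of the corresponding $y_A$, counting each set once. As a function of $\theta$, the likelihood is proportional to $\theta^Se^{-\theta\Lambda}$. The score is therefore $(S-\theta\Lambda)/\theta$.

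The variables first revealed by an interview are independent of the past. By (4), their means sum to at most $\theta$. So $S-\theta\Lambda$ is a sum of boundedly many martingale differences, one per interview, each with conditional variance at most $\theta$. The score thus has mean zero, and

$$I(\theta)\le\frac{(1+\delta)r}{\theta}\le\frac{(1+\delta)r}{(1-2\delta)\theta_0}.$$

*Conclusion.* Combine (5) and (6), using $\psi'\ge\tau e^{-\delta}$ and $\tau\theta_0=k$. This gives

$$\frac{1+\delta}{1-2\delta}\,r\theta_0+\frac{40}{\delta^2}\ \ge\ \frac{e^{-2\delta}}{(1+2\delta)^2\epsilon^2}\ \ge\ \frac{1-6\delta}{\epsilon^2}.$$

Since $\epsilon^2\le\delta^3$, we have $40/\delta^2\le40\delta/\epsilon^2$. Therefore $r\theta_0\ge(1-3\delta)(1-46\delta)/\epsilon^2\ge(1-50\delta)/\epsilon^2$. □

Theorems 6 and 10 evaluate the expansion at different sizes, $k$ and $s$. The difference disappears in the limit because the expansion is monotone and bounded.

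**COROLLARY 11.** *Let $G_1,G_2,\dots$ be any networks with degrees at most $\Delta$ and sizes $n_i\to\infty$. Define*

$$\kappa^*=\lim_{\alpha\to0}\ \liminf_{i\to\infty}\ \kappa_{\lfloor\alpha n_i\rfloor}(G_i).$$

*Then, as $\alpha$ and $\epsilon$ tend to zero at any relative rate,*

$$\limsup_{i\to\infty}\ \epsilon^2\alpha\,Q(G_i,\lfloor\alpha n_i\rfloor,\epsilon)\ \longrightarrow\ \frac1{\kappa^*}.$$

PROOF. Write $\kappa(\alpha)$ for the inner limit inferior. By Fact 1 it lies in $[1,\Delta]$ and increases to $\kappa^*$ as $\alpha$ decreases. By Theorem 6, the limit superior in the statement is at most $(1+\epsilon^2)(1+\Delta\sqrt{3\alpha})^2/\kappa(\alpha)$, which tends to $1/\kappa^*$.

For the other direction fix $\delta\le1/100$. Once $\epsilon^2\le\delta^3$ and $\alpha\Delta\le\delta$, Theorem 10 applies for all large $i$. It bounds the limit superior from below by $(1-50\delta)/\kappa(\delta^4\epsilon^2\alpha/2)\ge(1-50\delta)/\kappa^*$. Finally let $\delta\to0$. □

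## 5. SEPARATIONS

Both proofs in this section use the following observation. Consider two distributions on $U$, with $k\to\infty$. Suppose that under each, with probability $1-o(1)$, the size $|U|$ is at most $k$ and lies within $o(k)$ of its mean. Suppose also that the two means differ by at least $11\epsilon k$.

An accurate poll errs by $5\epsilon k$ or more with probability at most $1/25$. Comparing its output with the midpoint of the means therefore identifies the distribution. The two laws of the poll's output satisfy

$$\text{total variation distance}\ \ge\ 0.92-o(1).\tag{7}$$

In both applications $k$ is linear in $n$, and each node's status is independent of all but boundedly many others. Chebyshev's inequality then gives the required concentration.

### 5.1 Effect of referrals

We make the club example of the introduction precise. The following standard fact is a consequence of the small-set edge expansion of random regular graphs [12, Section 4.6].

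**FACT 12.** *For every $b\ge3$ there is $\zeta_b>0$ with the following property. For all large even $h$, some simple $b$-regular graph on $h$ vertices has at most $3|B|/2$ edges inside every set $B$ of at most $\zeta_bh$ vertices.*

**THEOREM 13.** *For every even $d\ge16$ there are $\alpha_0>0$ and a sequence of $d$-regular networks, with $n\to\infty$, such that the following holds. For fixed $\alpha\le\alpha_0$ and $\epsilon\le1/200$, with $k=\lfloor\alpha n\rfloor$ and $n$ sufficiently large,*

$$Q(G,k,\epsilon)\le\frac{20}{\epsilon^2\alpha d},\qquad Q_1(G,k,\epsilon)\ge\frac{10^{-6}}{\epsilon^2\alpha}.$$

PROOF. Let $b=d/2+1$, take a graph $H$ from Fact 12, and let $G$ be its line graph. Thus people are edges of $H$ and clubs are vertices of $H$. Put $\alpha_0=\min(\zeta_b/b,\,1/(3d))$.

*Upper bound.* Let $A$ be a set of at most $k$ edges of $H$, and let $B$ be their endpoints. Then $|B|\le2k\le\zeta_bh$. So $|A|\le3|B|/2$, and at least $(b-3)|B|$ edges leave $B$. All of these edges belong to $N(A)$. Hence $|N(A)|\ge(d-4)|A|/3\ge d|A|/4$.

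Apply Corollary 5 with $T=3$ and $r=\lceil8n/(\epsilon^2kd)\rceil$. The poll is accurate, and its cost is at most $r(1+3\alpha d)\le2r$. This is at most $20/(\epsilon^2\alpha d)$ for large $n$.

*Lower bound.* Put $t=100\epsilon\le1/2$. For $j\in\{0,1\}$, give each vertex of $H$ an independent Poisson mark with mean $\alpha(1+jt)/4$. Give each edge an independent Poisson mark with mean $\alpha(1-jt)/4$. An edge is hidden if it or one of its endpoints has a positive mark.

An edge is then hidden with probability $\pi_j=1-e^{-\alpha(3+jt)/4}\le7\alpha/8$. Also $\pi_1-\pi_0\ge(\alpha t/4)e^{-\alpha}\ge20\epsilon\alpha$. So (7) applies.

Suppose an accurate nonadaptive poll has cost $r<10^{-6}/(\epsilon^2\alpha)$. With probability at least $0.9$ it selects at most $10r$ respondents. Fix such a selection, and let $S$ be the set of their endpoints, so $|S|\le20r$. The answers concern only edges that meet $S$.

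At most $3|S|$ vertices outside $S$ have two or more neighbors in $S$. Otherwise, $3|S|+1$ of them together with $S$ would span at least $6|S|+2$ edges on $4|S|+1$ vertices, contradicting Fact 12 for large $n$. Let $B$ consist of $S$ and all such vertices. It has at most $4|S|$ vertices and spans at most $6|S|$ edges.

The answers are determined by two independent families of independent variables:

- the marks on the vertices of $B$ and on the edges inside $B$;
- for each edge $\{v,v'\}$ with $v\in S$ and $v'\notin B$, the sum of the marks of that edge and of $v'$.

Independence in the second family holds because each such $v'$ has only one neighbor in $S$. Each sum in that family is Poisson with mean $\alpha/2$, whatever the value of $j$.

The first family has at most $10|S|\le200r$ variables. The relative entropy of a Poisson law of mean $a_1$ with respect to one of mean $a_0$ is at most $(a_1-a_0)^2/a_0$, which here is $\alpha t^2/4$. The total relative entropy is thus at most $50r\alpha t^2$. By Pinsker's inequality, the overall total variation distance is at most $0.1+5t\sqrt{r\alpha}<0.6$. This contradicts (7). □

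The lower bound allows correlated respondents, nonlinear estimators, and full knowledge of the network. The adaptive poll that beats it uses uniform seeds and no advance knowledge of the network.

### 5.2 Effect of rarity

We now show that Corollary 9 fails without a condition on $m$. The construction uses random partitions with labeled blocks.

**LEMMA 14.** *Fix $j\ge1$ and $b\in(0,1)$ such that $a=8b^j\le1$ and $j/a$ is an integer. Take $j$ independent uniform partitions of a $z$-element set into blocks of size $j/a$, giving $az$ blocks in total. With probability $1-o(1)$ as $z\to\infty$ through multiples of $j/a$, every subset of size $az$ meets more than a fraction $b$ of the blocks.*

PROOF. Fix a subset $A$ of size $az$ and a family containing at most a fraction $b$ of the block labels. Suppose the family contains a fraction $b_i$ of the labels of the $i$th partition. The probability that it includes every block meeting $A$ is at most $\prod_ib_i^{az}\le b^{jaz}$, by the inequality of arithmetic and geometric means.

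There are at most $(e/a)^{az}$ choices of $A$ and $2^{az}$ families. The union bound is $(2e/8)^{az}=o(1)$. □

**THEOREM 15.** *For every integer $t\ge100$ there are a network $G$ and a size $k$ such that:*

*(i) one random interview finds a member of any given $k$-set with probability at least $1/2$, and $\alpha\kappa_k\ge1/32$;*

*(ii) $Q(G,k,1/50)\ge t/100$, even if all hidden nodes are promised to have degree at most $D=O(t^2\log t)$.*

PROOF. *The network.* Put

$$M=\lceil5t\log_2t\rceil,\qquad\beta=8\cdot2^{-M},\qquad a=8\beta^t,\qquad K=M/\beta.$$

Let $X$ be a set of size $n_0$, where $n_0\to\infty$ through values that make the following partitions possible. Take $t$ independent uniform partitions of $X$ into blocks of size $t/a$, and call the $an_0$ blocks *clubs*. Then take $M$ independent uniform partitions of the clubs into blocks of size $K$. Let $Y$ be the set of these $\beta an_0$ blocks.

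The network has node set $X\cup Y$, and $y\in Y$ is adjacent to all members of all its clubs. Nodes of $X$ have degree at most $D=tM$. Put $k=2an_0$.

Every $k$-set contains at least $an_0$ nodes of $X$. By two applications of Lemma 14, with probability $1-o(1)$ every such set meets more than a fraction $\beta$ of the clubs, and hence is adjacent to more than half of $Y$. Interviewing a uniform node of $Y$ proves the first claim in (i). Averaging the bound of Theorem 8 over $Y$ proves the second.

We also need the incidence graph on $X$, the clubs, and $Y$ to be locally sparse. Its degrees are bounded in terms of $t$. For fixed $v$, any $v+1$ specified incidences all occur with probability $O(n_0^{-v-1})$, and there are $O(n_0^v)$ ways to place them on $v$ vertices. So for any fixed $R$, with probability $1-o(1)$, every set of at most $R$ vertices spans no more edges than vertices. Fix networks with all these properties, with $R$ sufficiently large in terms of $t$.

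*Two distributions.* No node of $Y$ will be hidden, so interviews with nodes of $X$ are uninformative. Define $\gamma$ by $\gamma^{t-1}=a/(2t)$. Then $\gamma\le\beta^{1+1/(t-1)}\le\beta t^{-5}$, and hence

$$\gamma(K+1)\le1/t.\tag{8}$$

Under $P_1$, mark each club independently with probability $\gamma$. A node of $X$ is hidden if at least $t-1$ of its $t$ clubs are marked. Otherwise it is hidden independently with probability $a/4$.

Under $P_0$, each node of $X$ is hidden independently with probability

$$\pi_0=\frac a4+\Bigl(1-\frac a4\Bigr)\gamma^{t-1}\le\frac a4\Bigl(1+\frac2t\Bigr).$$

Under $P_1$, a node has at least $t-1$ marked clubs with probability between $(1-\gamma)a/2$ and $a/2$. Its probability $\pi_1$ of being hidden therefore satisfies $\pi_1\le3a/4$ and $\pi_1-\pi_0\ge0.49a$. The mean sizes differ by at least $0.245k$, so (7) applies with $\epsilon=1/50$.

*Short transcripts.* Fix the poll's random bits and a complete transcript with at most $j\le t/10$ interviews. Let $S$ be the set of clubs of the interviewed nodes of $Y$, so $|S|\le Kj$. Let $X_0$ be the set of members of these clubs. The transcript occurs exactly when $U\cap X_0$ equals a specified set.

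Let $S'$ be the set of clubs outside $S$ that have at least two members in $X_0$. Apply local sparsity to the interviewed nodes of $Y$ together with $S$, $X_0$, and $S'$. Every club in $S$ has an edge to an interviewed node, so

$$\sum_{x\in X_0}\bigl(\deg_S(x)-1\bigr)+\sum_{w\in S'}\bigl(\deg_{X_0}(w)-1\bigr)\le j.$$

Hence $|S'|\le j$, and at most $2j$ nodes of $X_0$ belong to two or more clubs of $S\cup S'$. Call these nodes *exceptional*.

Under $P_1$, condition on the event that no club of $S\cup S'$ is marked. By (8), this event has probability at least $1-j/t$. Every other club has at most one member in $X_0$, so the nodes of $X_0$ now have independent statuses.

A node that is not exceptional is hidden with probability exactly $\pi_0$. An exceptional node has two unmarked clubs, so it is hidden with probability $a/4$. This lies between $\pi_0/(1+2/t)$ and $\pi_0$. Consequently,

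$$\frac{P_1(\text{transcript})}{P_0(\text{transcript})}\ge\Bigl(1-\frac jt\Bigr)\Bigl(1+\frac2t\Bigr)^{-2j}\ge1-\frac{5j}t\ge\frac12.$$

Suppose an accurate poll has cost less than $t/100$. Under $P_0$, it makes at most $t/10$ interviews with probability at least $0.9-o(1)$. The two laws of its transcript then have total variation distance at most $0.55+o(1)$. This contradicts (7). □

On these networks, under the degree promise, Theorem 6 gives cost $O(D)$, while Theorem 15 gives $\Omega(\sqrt{D/\log D})$. Some polynomial dependence on the degrees is therefore unavoidable.

## 6. CONCLUSIONS

For rare attributes and accurate reports, the savings available from social sampling are determined by weighted small-set vertex expansion. A short chain of referrals attains them, because it performs almost as well as the best nonnegative weights for the unknown hidden set. On some networks no nonadaptive poll comes close.

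Three questions remain open.

- We give no efficient algorithm for the optimal seed distribution in (1). On vertex-transitive networks, averaging over automorphisms shows that uniform seeds are optimal.
- At a fixed size $k$ where $\kappa_s$ is much larger than $\kappa_k$, our bounds do not determine the dependence on $\epsilon$.
- Outside the rare regime, the worst-case additional cost of counting over finding lies between roughly $\sqrt D$ and $D$.

## 7. REFERENCES

[1] Z. W. Birnbaum and M. G. Sirken. Design of sample surveys to estimate the prevalence of rare diseases: Three unbiased estimates. *Vital and Health Statistics*, Series 2, No. 11, 1965.

[2] D. Chakrabarty, C. LaPorte, and C. Seshadhri. Sublinear algorithms for estimating the number of hyperedges in arbitrary hypergraphs. arXiv:2608.20559, 2026.

[3] A. Dasgupta, R. Kumar, and D. Sivakumar. Social sampling. In *KDD*, 2012.

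[4] S. Díaz-Aranda, J. M. Ramírez, M. Daga, J. P. Champati, J. Aguilar, R. E. Lillo, and A. Fernández Anta. Error bounds for the network scale-up method. arXiv:2407.10640, 2024.

[5] T. Eden, D. Ron, and C. Seshadhri. Sublinear time estimation of degree distribution moments: The degeneracy connection. arXiv:1604.03661, 2016.

[6] D. M. Feehan and M. J. Salganik. Generalizing the network scale-up method: A new estimator for the size of hidden populations. *Sociological Methodology*, 46, 2016.

[7] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 35(4), 2006.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[9] S. Goel and M. J. Salganik. Respondent-driven sampling as Markov chain Monte Carlo. *Statistics in Medicine*, 28(17), 2009.

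[10] O. Goldreich and D. Ron. Approximating average parameters of graphs. *Random Struct. Algorithms*, 32(4), 2008.

[11] D. Heckathorn. Respondent-driven sampling: A new approach to the study of hidden populations. *Social Problems*, 44(2), 1997.

[12] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4), 2006.

[13] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104, 1986.

[14] P. Lavallée. *Indirect Sampling*. Springer, 2007.

[15] L. Massoulié, E. Le Merrer, A.-M. Kermarrec, and A. Ganesh. Peer counting and sampling in overlay networks: Random walk methods. In *PODC*, 2006.

[16] B. Nettasinghe and V. Krishnamurthy. What do your friends think? Efficient polling methods for networks using friendship paradox. arXiv:1802.06505, 2018.

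[17] M. Patone and L.-C. Zhang. Incidence weighting estimation under bipartite incidence graph sampling. arXiv:2004.04257, 2020.

[18] K. Rohe. Network driven sampling; a critical threshold for design effects. arXiv:1505.05461, 2015.

[19] R. M. Tanner. Explicit concentrators from generalized $N$-gons. *SIAM J. Algebraic Discrete Methods*, 5(3), 1984.

[20] S. K. Thompson. Adaptive cluster sampling. *J. Amer. Statist. Assoc.*, 85, 1990.

[21] E. Volz and D. Heckathorn. Probability based estimation theory for respondent driven sampling. *J. Official Statistics*, 24(1), 2008.
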